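\documentclass{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Filtering Misleading Information Without Concavity: A Square-Root Law for Messages and Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication and money social media platforms need to agree on efficient filters without concavity. Consider $I\geq3$ mutually competing platforms with binary filters and valuations bounded by one, and a mechanism in which only the platforms send messages, of $\ell$ bits each, and taxes are bounded by $L$. Suppose that, for all valuations, every exact mixed Nash equilibrium yields a fixed positive fraction of the optimal welfare gain, or has a sufficiently small inverse-polynomial additive loss. We prove that $\ell L\geq 2^{I/2}/\mathrm{poly}(I)$. Earlier bounds of this kind concern pure or approximate equilibria. For additive loss, we give a budget balanced mechanism that matches the entire trade-off between $\ell$ and $L$ up to polynomial factors. For continuous filters, quasi-concave valuations, and $I\geq5$, we show that no Lipschitz mechanism among the platforms with compact finite-dimensional message sets guarantees any positive fraction of the gain. Finally, for binary filters, the barrier disappears when a strategic government also sends a message: $O(I^2)$ bits and any budget larger than one make every equilibrium exactly efficient.
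\end{abstract}

\section{Introduction}

A social media platform that removes misleading posts loses users to its competitors, while the benefit of better informed citizens goes to society. Dave, Chremos, and Malikopoulos \cite{dave} modeled this conflict as a game among the platforms and a government with a limited budget. For concave valuations, they designed a mechanism that seeks to maximize social welfare while asking each platform for only a few filters and prices. Like other Nash implementation mechanisms for public goods \cite{walker,sharma}, it rests on linear prices.

Concavity is hard to justify in this application. A filter may be an all-or-nothing policy, and users may leave in a cascade. Section IV-A of \cite{dave} therefore considers quasi-concave valuations. The existence argument there needs a quasi-concave valuation to remain quasi-concave after a linear tax is subtracted, which fails for $a^2-a$ on $[0,1]$. Without this property, Glicksberg's theorem \cite{glicksberg} gives a compact continuous game an equilibrium only in mixed strategies. The question behind the extension thus remains: can short messages and limited money make all such equilibria efficient?

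The known lower bounds do not answer it. Calsamiglia \cite{calsamiglia} showed that, under regularity conditions, no finite-dimensional message space verifies efficiency with increasing returns. Nisan and Segal \cite{nisan} proved exponential bounds in bits; see also \cite{segal}. These results apply to pure equilibria, which are short certificates of efficiency. A mixed strategy over short messages, however, has exponentially many real parameters and can encode a whole valuation. Roughgarden \cite{roughgarden} extended communication bounds to \textit{approximate} mixed equilibria by replacing each strategy with a small sample \cite{lmm}. Sampling does not preserve exact equilibrium, and the difference matters. In an exact equilibrium, arbitrarily small incentives are obeyed, so information can be elicited through events of tiny probability \cite{abreu}. Finite mechanisms that control all mixed or correlated equilibria are known \cite{abreu,banerjee}, but they ask for entire preference profiles. To our knowledge, no comparable lower bound was known for exact mixed equilibria.

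We prove such a bound and show that it is tight. Let $I\geq3$ platforms compete with one another, with valuations bounded by one. Let messages have $\ell$ bits, and let taxes be bounded by $L$. In the first three results, only the platforms send messages.

(i) With binary filters, if $\ell L<2^{I/2}/\mathrm{poly}(I)$, then some valuations have an exact equilibrium that loses almost all of the optimal gain, and this gain is inverse polynomial in $I$ (Theorem \ref{thm:lower}). This is our main result. It allows lotteries and subsidies, and it does not require voluntary participation.

(ii) With binary filters, if $\ell$ and $L$ both exceed a suitable polynomial in $I$ and $\ell L>2^{I/2}\mathrm{poly}(I)$, then a budget balanced mechanism makes the loss of every equilibrium smaller than a prescribed inverse polynomial (Theorem \ref{thm:upper}). Thus the product of message length and money must be about the square root of the number of filter profiles.

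(iii) With continuous filters and $I\geq5$, no Lipschitz mechanism with compact finite-dimensional message sets guarantees a positive fraction of the optimal gain, even for smooth quasi-concave valuations (Theorem \ref{thm:quasi}).

(iv) With binary filters, if the government also sends a message, then $O(I^2)$ bits and any budget larger than one make every equilibrium exactly efficient (Theorem \ref{thm:gov}). The reason is that the government cares only about aggregate trust.

The proof of (i) has two parts. A fixed-point argument produces valuations for which any good exact equilibrium must spread its outcome over a random set of filter profiles. We then show that a platform with a substantial influence on such an outcome can steer it to a different random set without a significantly higher tax. We borrow the sampling step from \cite{lmm,roughgarden}; a similar step gives the square-root bound for simultaneous message protocols \cite{newman,babai}. Our mechanisms borrow cyclic prices from \cite{walker}, rare dictatorships from \cite{abreu}, the cancellation of payoffs in zero-sum polymatrix games from \cite{cai}, and random sign sketches from \cite{ams}.

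Section II states the model, and Section III describes our mechanism. Section IV proves its guarantee, the matching lower bound, and the two extensions. Section V interprets the results, and Section VI lists open questions.

\section{Problem Formulation}

We follow \cite{dave}. The set of platforms is $\mathcal I=\{1,\dots,I\}$, and the government has index $0$.

\subsection{The Platforms}

Platform $i$ applies a filter $a_i\in\mathcal A$. Filters are \textit{binary} if $\mathcal A=\{0,1\}$ and \textit{continuous} if $\mathcal A=[0,1]$. We write $a=(a_1,\dots,a_I)$.

\begin{definition}
The \textit{valuation} $v_i:\mathcal A^I\to\mathbb R$ of platform $i$ is its change in revenue relative to no filtering, so $v_i(0)=0$. It is continuous, decreasing in $a_i$, and strictly increasing in the filter of each competitor.
\end{definition}

\subsection{The Government}

Platform $i$ serves a fraction $n_i>0$ of all users, whose average trust is an increasing function $h_i(a_i)\in[0,1]$. The government values aggregate trust through an increasing function $v_0$. In \cite{dave}, it selects a lower bound on this aggregate. Setting the bound to its largest feasible value gives the valuation
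\begin{equation*}
\bar v_0(a):=v_0\Big(\sum_{i}n_ih_i(a_i)\Big)-v_0\Big(\sum_i n_ih_i(0)\Big).
\end{equation*}

\begin{definition}
The \textit{welfare gain} is $W(a):=\bar v_0(a)+\sum_{i\in\mathcal I}v_i(a)$, and $W^*:=\max_aW(a)\geq0$.
\end{definition}

\subsection{Information Structure}

A social planner collects simultaneous messages $m_i\in\mathcal M_i$. She selects a lottery $\alpha(m)$ over filter profiles and charges taxes $\tau_i(m)$, which may be negative. She does not know $v_1,\dots,v_I$.

In a \textit{platform mechanism}, only the platforms send messages. The planner knows $\bar v_0$ and may use the government's money. In Section IV-C, the government also sends a message, and the planner knows neither $v_0$ nor any $h_i$.

\subsection{Assumptions}

\begin{assumption}\label{as:compete}
There are $I\geq3$ platforms, and every two of them compete.
\end{assumption}

We use complete competition only in the lower bounds.

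\begin{assumption}\label{as:bounded}
For all $a$, we have $|v_i(a)|\leq1$ and $\bar v_0(a)\leq1$.
\end{assumption}

This fixes the unit of money. We call valuations that satisfy Definition 1 and Assumptions \ref{as:compete} and \ref{as:bounded} \textit{admissible}.

\begin{assumption}
Each player maximizes its expected valuation minus its expected tax.
\end{assumption}

\subsection{Problem Statement}

A profile $\sigma$ of independent mixed strategies is an \textit{$\varepsilon$-equilibrium} if no player gains more than $\varepsilon$ by deviating. An \textit{equilibrium} always means an exact mixed Nash equilibrium, with $\varepsilon=0$. We write $W(\sigma)$ for the expected welfare gain. As in \cite{dave}, we use the equilibria of the game induced by the true valuations.

A mechanism has \textit{length} $\ell\geq1$ if each message set has at most $2^\ell$ elements. It has \textit{stakes} $L\geq1$ if $|\tau_i(m)|\leq L$ for every sender $i$ and every $m$.

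\begin{problem}
For which pairs $(\ell,L)$ is there a mechanism in which $W(\sigma)$ is close to $W^*$ for all admissible valuations and all equilibria $\sigma$?
\end{problem}

\section{Mechanism Design Approach}

In this section, filters are binary, $X=\{0,1\}^I$, and $M=2^I$. The mechanism has an accuracy $\delta\in(0,1/2]$ and an integer parameter $1\leq q\leq\sqrt M$.

A \textit{list} is a vector $y\in\mathbb Z_{\geq0}^X$ whose entries sum to $q$. To execute $y$, the planner selects the profile $a$ with probability $y_a/q$. We extend $v_i$, $\bar v_0$, and $W$ to lists by taking expectations. The two steps below are played simultaneously. The first finds efficient lists, and the second makes a platform draw one.

\subsection{Step One - The Consensus Step}

We describe this step for any finite set $Y$ of alternatives, any $N\geq3$ players numbered cyclically, and any public function $P:Y\to[-1,1]$.

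Player $j$ sends a proposal $y_j\in Y$ and a target $y_j'\in Y$. The target defines the price function $\pi_j(y):=5N|Y|\cdot\one\{y=y_j'\}$. The planner executes one of the $N$ proposals, chosen uniformly. Player $j$ pays
\begin{equation}\label{eq:tax}
\tfrac1N\big[\pi_{j-1}(y_j)-\pi_{j-2}(y_j)-\pi_j(y_{j+1})+\pi_j(y_{j+2})\big].
\end{equation}
In addition, player $2$ pays $P(y_1)/N$ to player $1$. These taxes sum to zero, and each is at most $11|Y|$ in absolute value.

In our mechanism, the players are the platforms, $Y$ is the set of lists, and $P(y):=\bar v_0(y)-\delta\|y\|_2^2/q^2$.

\subsection{Step Two - The Sampling Step}

Let $p$ be the least positive even integer such that
\begin{equation}\label{eq:H}
H:=2+8p^{3/2}\sqrt M/q\quad\text{satisfies}\quad H2^{-p}\leq\delta.
\end{equation}
Then $p=O(I+\log(1/\delta))$. Fix a family of $q\times M$ sign matrices such that the entries of a uniformly chosen member are unbiased and $2p$-wise independent. Polynomials of degree less than $2p$ over a field of characteristic two give such a family with $2^{O(pI)}$ members.

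A \textit{test} $T$ consists of a matrix $R$ from this family, a vector $s\in\{-M,\dots,M\}^q$, and a vector $y^\circ\in\mathbb Z_{\geq0}^X$ with sum at most $q$. If $y-y^\circ\notin\{0,1\}^X$, its value on the list $y$ is $T(y):=H$. Otherwise, $T(y)$ is the point of $[-H,H]$ closest to $\ip{s}{R(y-y^\circ)}/q^2$.

Platform $1$ sends an additional list $z$, and platform $2$ sends a test $T$. Platform $1$ pays platform $2$ the amount
\begin{equation}\label{eq:audit}
\big(T(z)-T(y_3)\big)/\delta,
\end{equation}
where $y_3$ is the proposal of platform $3$ in step one.

\subsection{The Induced Game}

Let $\omega:=1/(11|Y|)$. With probability $\omega$, the planner uses the outcome of step one. Otherwise, she executes $z$. In both cases, she charges \eqref{eq:audit} and $\omega$ times the taxes of step one.

The utility of each platform is $\omega$ times its utility in step one, plus terms that do not depend on its own message in step one. Hence, in every equilibrium, the messages of step one form an equilibrium of that step played alone.

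\section{Properties of the Mechanism}

We first show that step one finds efficient lists.

\begin{lemma}[\textbf{Consensus}]\label{lem:consensus}
Let the players in step one have valuations $F_j:Y\to[-1,1]$. In every equilibrium of this step, all proposals have the same distribution, and it is supported on the maximizers of $F:=P+\sum_jF_j$.
\end{lemma}

\begin{proof}
Absorb $P$ into $F_1$, so that $|F_j|\leq2$. Up to terms that player $j$ cannot affect, $N$ times its utility equals $F_j(y_j)$ minus the bracket in \eqref{eq:tax}. These expressions sum to $\sum_jF_j(y_j)$.

Let $\mu_j$ be the distribution of $y_j$, and let $D:=\sum_j\|\mu_{j+1}-\mu_{j+2}\|_1$. Fix a maximizer $y^*$ of $F$. Player $j$ could propose $y^*$ and target a point that maximizes $\mu_{j+1}-\mu_{j+2}$. This maximum is at least $\|\mu_{j+1}-\mu_{j+2}\|_1/(2|Y|)$. When we add the $N$ equilibrium inequalities, the prices at $y^*$ cancel, and
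\begin{equation*}
F(y^*)+\tfrac52ND\leq\sum_j\ip{F_j}{\mu_j}\leq\ip{F}{\mu_1}+2ND.
\end{equation*}
Thus $D=0$ and $\ip F{\mu_1}=F(y^*)$.
\end{proof}

Let $Y^*$ be the set of lists that maximize $W(y)-\delta\|y\|_2^2/q^2$, and let $y^\circ$ be their coordinatewise minimum.

\begin{lemma}\label{lem:lists}
Every $y\in Y^*$ satisfies $W(y)\geq W^*-\delta$ and $y-y^\circ\in\{0,1\}^X$.
\end{lemma}

\begin{proof}
The first claim holds because the penalty lies in $[0,\delta]$. Suppose that $y,\tilde y\in Y^*$ and $y_a\geq\tilde y_a+2$. Choose $a'$ with $y_{a'}\leq\tilde y_{a'}-1$. Move one unit from $a$ to $a'$ in $y$, and one unit from $a'$ to $a$ in $\tilde y$. This preserves $W(y)+W(\tilde y)$ and lowers $\|y\|_2^2+\|\tilde y\|_2^2$ by at least $2$, a contradiction.
\end{proof}

Next, we show that the tests detect any substantial departure from a distribution on $Y^*$.

\begin{lemma}\label{lem:tests}
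Let $y$ be a random element of $Y^*$, and let $z$ be any random list. Then
\begin{equation*}
\|\E z-\E y\|_1/q\leq2\delta+\max_T\E[T(z)-T(y)].
\end{equation*}
\end{lemma}

\begin{proof}
Fix $f\in\{-1,1\}^X$. Draw $R$ uniformly, and let $T$ be the test $(R,Rf,y^\circ)$. Fix a list $x$, and put $u:=(x-y^\circ)/q$.

Suppose first that $x-y^\circ\in\{0,1\}^X$. Then $\|u\|_1\leq1$ and $\|u\|_2\leq q^{-1/2}$. The variable
\begin{equation*}
Z:=\frac1q\sum_{k=1}^q\ip{R_k}{f}\ip{R_k}{u},
\end{equation*}
where $R_k$ is the $k$th row, has mean $\ip fu$. Since $Z^p$ has degree $2p$ in the entries of $R$, we may compute its mean as if they were fully independent. By the Cauchy--Schwarz and Khintchine inequalities, each summand has $L^p$ norm at most $2p\sqrt{M/q}$. Symmetrization and Khintchine's inequality then give
\begin{equation*}
\|Z\|_{L^p}\leq1+2\sqrt{p/q}\cdot2p\sqrt{M/q}=H/2.
\end{equation*}
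Truncating $Z$ to $[-H,H]$ changes its mean by at most $\E Z^p/H^{p-1}\leq H2^{-p}\leq\delta$. Hence $|\E_RT(x)-\ip fu|\leq\delta$.

For every other list, $T(x)=H\geq2\geq\ip fu$. By Lemma \ref{lem:lists}, the list $y$ always falls in the first case. Therefore
\begin{equation*}
\E_R\E[T(z)-T(y)]\geq\ip f{\E z-\E y}/q-2\delta.
\end{equation*}
Maximizing over $f$ proves the claim.
\end{proof}

\begin{theorem}[\textbf{Implementation}]\label{thm:upper}
For binary filters, the platform mechanism of Section III is budget balanced at every message profile. It has length and stakes
\begin{equation*}
\ell=O\big((q+p)I\big),\qquad L=O\Big(\frac{p^{3/2}\,2^{I/2}}{q\delta}\Big),
\end{equation*}
where $p=O(I+\log(1/\delta))$. For all admissible valuations, an equilibrium exists, and every equilibrium $\sigma$ satisfies $W(\sigma)\geq W^*-(4I+5)\delta$.
\end{theorem}

\begin{proof}
The taxes of each step sum to zero. A list takes $O(qI)$ bits, a test takes $O((q+p)I)$ bits, and no tax exceeds $1+2H/\delta$ in absolute value. The game is finite, so it has an equilibrium.

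In any equilibrium, all proposals have a common distribution on $Y^*$ by Lemma \ref{lem:consensus}. The messages $z$, $T$, and $y_3$ are independent. Since platform $2$ best responds, the expected payment \eqref{eq:audit} is $A/\delta$, where $A:=\max_T\E[T(z)-T(y_3)]$.

Platform $1$ could draw $z$ from the distribution of $y_3$. This would make the expected payment zero and lower its valuation by at most $2$. Thus $A\leq2\delta$, and Lemma \ref{lem:tests} gives $\|\E z-\E y_3\|_1/q\leq4\delta$. The result follows from Lemma \ref{lem:lists} and $|W|\leq I+1$.
\end{proof}

\begin{remark}
We do not claim individual rationality without a subsidy. Lemma \ref{lem:tests} also gives $A\geq-2\delta$, so every platform has equilibrium utility at least $-4$. A flat subsidy of $4$ per platform therefore makes every equilibrium at least as good for each platform as no filtering.
\end{remark}

\subsection{Optimality of the Trade-off}

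We now prove the lower bound, in a setting that covers both binary and continuous filters. From here on, $X$ is any set with $M$ elements. For $\mu\in\mathbb R^X$ and $B\subseteq X$, we write $\mu(B):=\sum_{x\in B}\mu_x$.

\begin{definition}
A \textit{linear game form} consists of compact metric message sets $\mathcal M_i$, $i\in\mathcal I$, a continuous map $g$ from message profiles to $\{\mu\in\mathbb R_{\geq0}^X:\|\mu\|_1\leq1\}$, and continuous taxes $t_i$ with values in $[-L,L]$. Given valuations $f_i\in[-1,1]^X$, the utility of platform $i$ is $u_i(m):=\ip{f_i}{g(m)}-t_i(m)$.
\end{definition}

We extend $g$, $t_i$, and $u_i$ to mixed strategies by taking expectations. Fix $\rho\in(0,1]$, and set
\begin{equation}\label{eq:par}
\varepsilon:=\frac{\rho}{20I},\quad\eta:=\frac{\varepsilon}{16I^2},\quad\gamma:=\frac{\varepsilon\eta}2,\quad\lambda:=\frac{4I}M.
\end{equation}
For $\ell,L\geq1$ and a large absolute constant $C$, consider the condition
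\begin{equation}\label{eq:cond}
M\geq C\,I^{11}\rho^{-4}\ell^2L^2.
\end{equation}

We use two concentration inequalities for a function $\Psi$ of independent variables. If the variables lie in $[-1,1]$ and $\Psi$ is convex and $r$-Lipschitz in the Euclidean norm, then $\Psi$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16r^2)}$ (Talagrand \cite{talagrand}). If there are $n$ variables and changing one changes $\Psi$ by at most $d$, then $\Psi$ differs from its mean by more than $t$ with probability at most $2e^{-2t^2/(nd^2)}$ (McDiarmid \cite{mcdiarmid}).

Given a partition $X=S_0\cup S_1\cup\dots\cup S_I$, define
\begin{equation*}
\theta_i:=\begin{cases}1&\text{on }S_i,\\0&\text{on }S_0,\\-1&\text{elsewhere.}\end{cases}
\end{equation*}
The outcomes in $S_0$ are efficient for these valuations, but platform $i$ prefers those in $S_i$. The next lemma says that the platforms cannot spread the outcome over $S_0$.

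\begin{lemma}[\textbf{No Spreading}]\label{lem:spread}
Consider a linear game form whose message sets have at most $2^\ell$ elements, and assume \eqref{eq:cond}. There is a partition with $|S_0|>1/\lambda$ and the following property. No $\varepsilon$-equilibrium $\sigma$ for the valuations $\theta_i$ satisfies $\|g(\sigma)-\bar\mu\|_1\leq\eta$ for a vector $\bar\mu$ supported on $S_0$ with $0\leq\bar\mu\leq\lambda$ and $\|\bar\mu\|_1\geq\rho$.
\end{lemma}

\begin{proof}
Set
\begin{equation*}
k:=\lceil10^5I^3\ell L^2/\varepsilon^2\rceil,\quad s:=\sqrt{2\lambda}+1/k,\quad r:=9Is.
\end{equation*}
Call a vector \textit{flat} if it is within $\ell_1$ distance $\varepsilon$ of a vector of Euclidean norm at most $r$. We have $r^2\leq162I^2(8I/M+k^{-2})$. By the choice of $k$ and by \eqref{eq:cond} with $C$ large,
\begin{equation}\label{eq:r}
\varepsilon^2/(64r^2)\geq4Ik\ell.
\end{equation}

\textit{1) Records:} A \textit{record} consists of two sequences of $k$ messages for each platform $i$. Let $\hat\sigma_i$ and $\check\sigma_i$ be their empirical distributions. A record determines the vectors
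\begin{align*}
G&:=g(\hat\sigma),& o_i&:=\min\{G,\,g(\check\sigma_i,\hat\sigma_{-i})\},\\
d_i&:=G-o_i,& e&:=G-\textstyle\sum_id_i,
\end{align*}
where the minimum is coordinatewise. Thus $d_i$ is the mass that moves when platform $i$ switches sequences. The record also determines the compact sets $\{e\}$ and
\begin{equation*}
K_{i,b}:=\big\{g(\sigma_i',\hat\sigma_{-i})-o_i:\ t_i(\sigma_i',\hat\sigma_{-i})\leq b\big\},
\end{equation*}
where $\sigma_i'$ ranges over mixed strategies and $b\in\varepsilon\mathbb Z\cap[-L,L+\varepsilon]$. Let $\mathcal K$ be the collection of these sets over all records. It does not depend on the partition, and
\begin{equation*}
|\mathcal K|\leq2^{2Ik\ell}(1+Ik)\leq2^{3Ik\ell}.
\end{equation*}

\textit{2) The partition:} Assign the elements of $X$ independently and uniformly to the $I+1$ parts. Define $\theta_i'$ like $\theta_i$, with $S_0$ and $S_i$ exchanged. We claim that, with positive probability, $|S_0|>1/\lambda$ and the following holds. For all $i$, all $K\in\mathcal K$, and all flat $v\in K$, there is $v'\in K$ with
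\begin{equation}\label{eq:swap}
\ip{\theta_i}{v'}\geq\ip{\theta_i'}{v}-3\varepsilon.
\end{equation}

Fix $K$ containing a flat vector. Let $\Psi(f)$ be the maximum of $\ip fu$ over all $u$ with $\|u\|_2\leq r$ that are within $\ell_1$ distance $\varepsilon$ of $K$. This function is convex and $r$-Lipschitz. The vectors $\theta_i$ and $\theta_i'$ have the same distribution, and each has independent coordinates. By Talagrand's inequality and \eqref{eq:r}, we have $\Psi(\theta_i)\geq\Psi(\theta_i')-\varepsilon$ except with probability $8e^{-4Ik\ell}$. This inequality implies \eqref{eq:swap}, because each passage between $K$ and a nearby $u$ costs at most $\varepsilon$.

A union bound over $i$ and $K$ gives failure probability less than $1/2$. Moreover, $|S_0|$ is binomial with mean $M/(I+1)\geq3/\lambda$. By Chebyshev's inequality and \eqref{eq:cond}, it exceeds $1/\lambda$ with probability greater than $1/2$. This proves the claim, and we fix such a partition.

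\textit{3) Sampling a record:} Suppose that $\sigma$ and $\bar\mu$ violate the lemma. Let $\mu:=g(\sigma)$ and $B:=\{x\in S_0:\mu_x\leq2\lambda\}$. Outside $B$, we have $\mu_x\leq2|\mu_x-\bar\mu_x|$. Hence
\begin{equation}\label{eq:B}
\mu(B^c)\leq2\eta,\quad\mu(B)\geq\rho-\varepsilon,\quad\|\mu\one_B\|_2^2\leq2\lambda.
\end{equation}
Draw all messages of a record independently, those of platform $i$ from $\sigma_i$. Put $\nu_i:=g(\sigma_i,\hat\sigma_{-i})$. We show that some record has the following properties for all $i$ and $m_i$:
\begin{itemize}
\item[(a)] $|u_i(m_i,\hat\sigma_{-i})-u_i(m_i,\sigma_{-i})|\leq\varepsilon$, and both $G(B)$ and $\nu_i(B)$ are within $\varepsilon$ of $\mu(B)$;
\item[(b)] $G(B^c)+\sum_j\nu_j(B^c)\leq\varepsilon/I$;
\item[(c)] $\|e\one_B\|_2\leq r$ and $\|(\nu_i-o_i)\one_B\|_2\leq r$.
\end{itemize}

Property (a) compares at most $I2^\ell+I+1$ variables with their means. One draw changes each variable by at most $4L/k$. By McDiarmid's inequality, each comparison fails with probability at most $2e^{-k\varepsilon^2/(8IL^2)}$, so (a) fails with probability less than $1/4$. The left side of (b) has mean at most $2(I+1)\eta\leq\varepsilon/(4I)$, so (b) fails with probability at most $1/4$.

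For (c), we use the Hoeffding decomposition \cite{hoeffding} under $\sigma$. It writes $g=\sum_{J\subseteq\mathcal I}g_J$, where $g_J$ depends only on the messages of $J$ and has mean zero in each of them. Here $g_\emptyset=\mu$ and $\sum_J\E\|g_J\|_2^2=\E\|g\|_2^2\leq1$. The vectors $g_J(\hat\sigma)$ are orthogonal in expectation, and
\begin{equation*}
\E\|g_J(\hat\sigma)\|_2^2=k^{-|J|}\,\E\|g_J\|_2^2.
\end{equation*}
For a random vector $v$, write $\|v\|_*:=(\E\|v\one_B\|_2^2)^{1/2}$. Any sum of distinct terms $g_J(\hat\sigma)$ with $|J|\geq2$ then has $\|\cdot\|_*$ norm at most $1/k$.

Let $A_i:=g(\hat\sigma_i,\sigma_{-i})$ and $A_i':=g(\check\sigma_i,\sigma_{-i})$. The decomposition gives
\begin{align*}
G&=\mu+\textstyle\sum_i(A_i-\mu)+E,\\
G-\nu_i&=A_i-\mu+E_i,\\
g(\check\sigma_i,\hat\sigma_{-i})-\nu_i&=A_i'-\mu+E_i',
\end{align*}
where $\|E\|_*,\|E_i\|_*,\|E_i'\|_*\leq1/k$. The last two identities imply, coordinatewise,
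\begin{equation*}
|\nu_i-o_i|\leq\mu+\min\{A_i,A_i'\}+|E_i|+|E_i'|.
\end{equation*}
The vectors $A_i$ and $A_i'$ are nonnegative and independent, with mean $\mu$. Therefore
\begin{equation*}
\|\min\{A_i,A_i'\}\|_*^2\leq\E\ip{A_i\one_B}{A_i'}=\|\mu\one_B\|_2^2\leq2\lambda,
\end{equation*}
and so $\|\nu_i-o_i\|_*\leq2s$. Since $d_i=(G-\nu_i)+(\nu_i-o_i)$, we also have
\begin{equation*}
e=\mu+E-\textstyle\sum_i(E_i+\nu_i-o_i),
\end{equation*}
which gives $\|e\|_*\leq4Is$. By Markov's inequality, (c) fails with probability at most $(16I^2+4I)s^2/r^2<1/4$.

Fix a record with (a)--(c). Since $|e|\leq IG$ and $|\nu_i-o_i|\leq\nu_i+G$, properties (b) and (c) show that $e$ and every $\nu_i-o_i$ are flat.

\textit{4) The total influence is large:} Apply \eqref{eq:swap} to $K=\{e\}$ and $i=1$. As $\theta_1'-\theta_1=\one_{S_0}-\one_{S_1}$, we get $\ip{\one_{S_0}-\one_{S_1}}e\leq3\varepsilon$. On the other hand, \eqref{eq:B}, (a), and (b) give
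\begin{equation*}
\ip{\one_{S_0}-\one_{S_1}}G\geq G(B)-G(B^c)\geq\rho-3\varepsilon.
\end{equation*}
Since $G-e=\sum_id_i$, it follows that
\begin{equation}\label{eq:influence}
\textstyle\sum_i\|d_i\|_1\geq\rho-6\varepsilon.
\end{equation}

\textit{5) Each influence is small:} Fix $i$, and let $v:=\nu_i-o_i$. By (b), $\|v\one_{B^c}\|_1\leq\varepsilon$. By (a) and (b),
\begin{equation*}
v(B)=\nu_i(B)-G(B)+d_i(B)\geq\|d_i\|_1-3\varepsilon.
\end{equation*}
On $B$, we have $\theta_i'=1$ and $\theta_i=0$. Hence
\begin{equation*}
\ip{\theta_i'}v\geq\|d_i\|_1-4\varepsilon,\qquad\ip{\theta_i}v\leq\varepsilon.
\end{equation*}

Let $b$ be $t_i(\sigma_i,\hat\sigma_{-i})$ rounded up to a multiple of $\varepsilon$. Then $v$ is a flat element of $K_{i,b}$. By \eqref{eq:swap}, some strategy $\sigma_i'$ with $t_i(\sigma_i',\hat\sigma_{-i})\leq b$ satisfies
\begin{equation*}
\ip{\theta_i}{g(\sigma_i',\hat\sigma_{-i})-o_i}\geq\|d_i\|_1-7\varepsilon.
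\end{equation*}
Against $\hat\sigma_{-i}$, switching from $\sigma_i$ to $\sigma_i'$ thus raises the valuation of platform $i$ by at least $\|d_i\|_1-8\varepsilon$, and its tax by at most $\varepsilon$. But $\sigma$ is an $\varepsilon$-equilibrium, so by (a) no switch gains more than $3\varepsilon$ against $\hat\sigma_{-i}$. Therefore $\|d_i\|_1\leq12\varepsilon$.

Together with \eqref{eq:influence}, this gives $\rho\leq(12I+6)\varepsilon$, which contradicts \eqref{eq:par}.
\end{proof}

For the valuations $\theta_i$, a mechanism could avoid Lemma \ref{lem:spread} by selecting a single point of $S_0$. We now perturb the valuations so that it cannot.

We say that a linear game form can be \textit{rounded to $\ell$ bits} if there are Borel maps $\mathcal M_i\to\mathcal M_i$, each with at most $2^\ell$ values, such that applying them to any subset of the messages changes $g$ by at most $\eta/2$ in $\ell_1$ norm and each $t_i$ by at most $\eta/2$.

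\begin{lemma}[\textbf{An Inefficient Exact Equilibrium}]\label{lem:exact}
Consider a linear game form that can be rounded to $\ell$ bits, and assume \eqref{eq:cond}. There are valuations $f_i\in[-1,1]^X$ and an equilibrium $\sigma$ such that $F:=\sum_if_i$ satisfies $\max_xF_x=\gamma$ and $\ip F{g(\sigma)}<\rho\gamma$.
\end{lemma}

\begin{proof}
Take the partition that Lemma \ref{lem:spread} gives for the game form restricted to rounded messages. For each $x\in S_0$, introduce an auxiliary player who chooses $w_x\in\{-\varepsilon,\gamma\}$ and receives $w_x(\lambda-g_x(m))$. Put $w_x:=0$ outside $S_0$, and give platform $i$ the valuation $\theta_i+w/I$. This game is compact and continuous, so it has an equilibrium \cite{glicksberg}.

Let $\sigma$ be the strategies of the platforms, $\mu:=g(\sigma)$, and $\bar w:=\E w$. By independence and linearity, $\sigma$ is an exact equilibrium of the original game form for the valuations $f_i:=\theta_i+\bar w/I$.

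Outside $S_0$, we have $F_x=2-I\leq-\varepsilon$. On $S_0$, we have $F_x=\bar w_x\in[-\varepsilon,\gamma]$. Since the auxiliary players best respond, $F_x=\gamma$ if $\mu_x<\lambda$, and $F_x=-\varepsilon$ if $\mu_x>\lambda$. As $|S_0|>1/\lambda$, the first case occurs, and $\max_xF_x=\gamma$.

Let $\bar\mu$ be the restriction of $\mu$ to $\{x\in S_0:\mu_x\leq\lambda\}$. Then
\begin{equation*}
\ip F\mu\leq\gamma\|\bar\mu\|_1-\varepsilon\|\mu-\bar\mu\|_1.
\end{equation*}
Suppose that $\ip F\mu\geq\rho\gamma$. Then $\|\bar\mu\|_1\geq\rho$ and $\|\mu-\bar\mu\|_1\leq\gamma/\varepsilon=\eta/2$.

Now round every message of $\sigma$. The new outcome vector is within $\eta$ of $\bar\mu$. Replacing $f_i$ with $\theta_i$ changes each utility by at most $\varepsilon/I$, and rounding changes it by at most $\eta$. Since $2\varepsilon/I+2\eta\leq\varepsilon$, the rounded profile is an $\varepsilon$-equilibrium of the restricted game form for the valuations $\theta_i$. This contradicts Lemma \ref{lem:spread}.
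\end{proof}

It remains to realize these vectors by admissible valuations. For the rest of this subsection and the next, take $h_i(a_i)=a_i$ and $v_0(t)=t/(2I)$. Define the linear functions
\begin{equation}\label{eq:U}
U_i(a):=\frac1{2I}\Big(\sum_{l\neq i}a_l-(I-1+n_i)a_i\Big).
\end{equation}
Then $|U_i|\leq1/2$ and $\bar v_0+\sum_iU_i=0$.

\begin{theorem}[\textbf{Square-Root Lower Bound}]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let filters be binary, let $\rho\in(0,1]$, and let $\bar v_0$ be as above. Consider any platform mechanism with length $\ell$ and stakes $L$ such that
\begin{equation*}
\ell L\leq c\,\rho^2I^{-7}\,2^{I/2}.
\end{equation*}
Then there are admissible valuations with $W^*=\rho^2/(76800\,I^5)$ and an exact equilibrium $\sigma$ with $W(\sigma)<\rho W^*$. In particular, for $\rho=1/2$, the loss exceeds $10^{-6}I^{-5}$.
\end{theorem}

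\begin{proof}
Let $X$ be the set of nonzero filter profiles, and let $\kappa:=1/(6I)$. Let $g_a(m)$ be the probability of $a$ under $\alpha(m)$, and put
\begin{equation*}
t_i(m):=\big(\tau_i(m)-\E_{\alpha(m)}U_i\big)/\kappa.
\end{equation*}
This is a linear game form with $M=2^I-1$ and taxes bounded by $9IL$. For small $c$, it satisfies \eqref{eq:cond}. Take $f_i$ and $\sigma$ from Lemma \ref{lem:exact}, set $f_i(0):=0$, and define $v_i:=U_i+\kappa f_i$.

Raising one filter changes $U_i$ by at least $1/(2I)$ in the required direction, and changes $\kappa f_i$ by at most $1/(3I)$. Also, $|v_i|\leq1$. Thus the valuations are admissible. Utilities in the mechanism are $\kappa$ times those in the game form, so $\sigma$ is an equilibrium. Finally, $W=\kappa F$, which gives $W^*=\kappa\gamma$ and $W(\sigma)<\rho W^*$.
\end{proof}

\begin{remark}
Theorem \ref{thm:upper}, with $\delta$ of order $I^{-6}$, has loss below $10^{-6}I^{-5}$ and $\ell L\leq2^{I/2}\mathrm{poly}(I)$ for every $q$. The two theorems therefore match along the whole trade-off. Lemmas \ref{lem:consensus}--\ref{lem:exact} use no structure of the outcome set. Hence, for any collective choice among $M$ outcomes by $I\geq3$ players with arbitrary valuations in $[-1,1]$, the threshold for small inverse-polynomial loss is $\ell L=\sqrt M$, up to factors polynomial in $I$ and $\log M$.
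\end{remark}

\subsection{Extension to Quasi-Concave Valuations}

Now let filters be continuous. We call a mechanism \textit{compact and Lipschitz} if its message sets are compact subsets of Euclidean spaces, its taxes are Lipschitz, and the maps $m\mapsto\E_{\alpha(m)}\phi$ have a common Lipschitz constant over all $1$-Lipschitz functions $\phi$. This includes deterministic Lipschitz outcome functions. Such a mechanism always has an equilibrium \cite{glicksberg}.

\begin{theorem}[\textbf{Quasi-Concave Valuations}]\label{thm:quasi}
Let $I\geq5$ and $\rho\in(0,1]$, and let $\bar v_0$ be as above. For every compact and Lipschitz platform mechanism, there are admissible, infinitely differentiable, quasi-concave valuations with $W^*>0$ and an exact equilibrium $\sigma$ with $W(\sigma)<\rho W^*$.
\end{theorem}

\begin{proof}
\textit{1) A stable baseline:} The coefficient matrix of \eqref{eq:U} is strictly diagonally dominant. Thus $Q:=\sum_iU_i^2$ is a positive definite quadratic form. For $\beta\in(0,1/2)$, define
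\begin{equation*}
\tilde U_i:=U_i+\beta(U_i^2-Q/I),\qquad\psi(u):=u-\beta u^2.
\end{equation*}
We still have $\bar v_0+\sum_i\tilde U_i=0$. Moreover,
\begin{equation*}
\psi(\tilde U_i)=U_i-\beta Q/I+O(\beta^2)
\end{equation*}
in the $C^2$ norm on $[0,1]^I$. Fix $\beta$ so small that, on the whole cube, $|\tilde U_i|<1$, the partial derivatives of $\tilde U_i$ have the same strict signs as those of $U_i$, and $\psi(\tilde U_i)$ has a negative definite Hessian.

These properties persist under perturbations of $C^2$ norm at most some $\kappa_0>0$. Since $\psi$ is strictly increasing on $[-1,1]$, every such perturbed function is quasi-concave. It is admissible if it vanishes at $0$.

\textit{2) The reduction:} Divide the cube into $M=n^I$ equal cells, indexed by $X$. In the interior of each cell $x$, place a scaled copy $\chi_x$ of a fixed smooth, compactly supported bump with range $[0,1]$. For $f\in[-1,1]^X$, the function $\sum_xf_x\chi_x$ vanishes at $0$, has Lipschitz constant $O(n)$, and has $C^2$ norm $O(n^2)$. Here and below, the constants do not depend on $n$. Hence, for some $\kappa$ of order $n^{-2}$, all valuations
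\begin{equation*}
v_i:=\tilde U_i+\kappa\textstyle\sum_xf_{i,x}\chi_x,\qquad f_i\in[-1,1]^X,
\end{equation*}
are admissible, smooth, and quasi-concave.

Define $g_x(m):=\E_{\alpha(m)}\chi_x$ and $t_i(m):=(\tau_i(m)-\E_{\alpha(m)}\tilde U_i)/\kappa$. This is a linear game form with taxes bounded by $L=O(n^2)$. The taxes are $O(n^2)$-Lipschitz, and $g$ is $O(n)$-Lipschitz in the $\ell_1$ norm. Since the message sets are bounded and finite dimensional, the form can be rounded to $\ell=O(\log n)$ bits.

Thus $\ell^2L^2=O(n^4\log^2n)=o(n^I)$, and \eqref{eq:cond} holds for large $n$. Lemma \ref{lem:exact} gives vectors $f_i$ and an equilibrium $\sigma$. As $W=\kappa\sum_xF_x\chi_x$, we get $W^*=\kappa\gamma$ and $W(\sigma)=\kappa\ip F{g(\sigma)}<\rho W^*$.
\end{proof}

\subsection{Extension to a Strategic Government}

Lemma \ref{lem:spread} needs every sender to be tempted by an arbitrary set of outcomes. The government cannot be tempted in this way, because its valuation is a monotone function of aggregate trust. We show that this removes the barrier for binary filters.

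\begin{theorem}[\textbf{A Strategic Government}]\label{thm:gov}
Let filters be binary, and let $b_0>1$. There is a budget balanced mechanism among the platforms and the government, with length $O(I^2)$ and stakes $b_0$, such that $0\leq\tau_0(m)\leq b_0$ for all $m$. It does not depend on $v_0$, $h_i$, or $v_i$. For all admissible valuations, an equilibrium exists, and every equilibrium satisfies $W(\sigma)=W^*$.
\end{theorem}

\begin{proof}
Let $\beta:=\min\{1,(b_0-1)/3\}$. Run the consensus step with all $I+1$ players, $Y=\{0,1\}^I$, and $P=0$. Use its outcome with probability $\omega:=\beta/(11|Y|)$, and multiply its taxes by $\omega$. With the remaining probability, use a profile $z$ named by the government.

Platform $1$ also names a function $T:Y\to\{0,1\}$ that is the indicator of a half-space. There are $2^{O(I^2)}$ such functions \cite{muroga}. The government pays $(1+\beta)T(z)$ to platform $1$ and the constant $\beta$ to platform $3$. Platform $1$ pays $(1+\beta)T(y_2)$ to platform $3$. The scaled consensus taxes lie in $[-\beta,\beta]$, so the claims about taxes hold. The game is finite, so it has an equilibrium.

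Fix an equilibrium. As in Section III-C, the consensus messages form an equilibrium of that step. By Lemma \ref{lem:consensus}, the proposals have a common distribution $\mu$ on the maximizers of $W$. Let $\nu$ be the distribution of $z$, and let $A:=\max_T\ip T{\nu-\mu}\geq0$. Platform $1$ uses only functions that attain this maximum. The government could draw $z$ from $\mu$, so
\begin{equation*}
(1+\beta)A\leq(1-\omega)\ip{\bar v_0}{\nu-\mu}.
\end{equation*}

For binary filters, aggregate trust is affine in $a$. Each set $\{a:\bar v_0(a)\geq s\}$ is therefore the intersection of $Y$ with a half-space. Since $\bar v_0=\int_0^1\one\{\bar v_0\geq s\}\,ds$, we have $\ip{\bar v_0}{\nu-\mu}\leq A$. Hence $A=0$. Every single vertex of the cube is cut off by a half-space, so $\nu\leq\mu$, and thus $\nu=\mu$.
\end{proof}

\section{Discussion}

\subsection{Interpretation of the Results}

In an exact equilibrium, finding efficient binary filters is cheap. The consensus step on single profiles does so with $O(I)$ bits, and its taxes can be scaled down at will. The cost arises when many profiles are efficient and someone must draw one of them. Lemma \ref{lem:exact} shows that no platform mechanism can always avoid such a draw. Lemma \ref{lem:spread} shows that the platforms cannot be kept honest during it without long messages or high stakes. The government can be, because short tests capture its valuation. This gives a reason, separate from its money, to make the government a player, as \cite{dave} does.

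The lower bounds are worst-case statements. The bad valuations depend on the mechanism and may need to have ties. To see this, run the consensus step on single profiles with $P=\bar v_0$ and small probability. Otherwise, use a profile $z$ named by platform $1$, which pays platform $3$ a fine of $3$ if $z\neq y_2$. If $W$ has a unique maximizer, then $y_2$ equals it surely, and so does $z$. This mechanism has length $O(I)$ and bounded stakes, and it can fail only when the maximizer is not unique. No argument based on generic valuations could therefore prove Theorem \ref{thm:lower}.

Theorems \ref{thm:upper} and \ref{thm:gov} use very small incentives, and we make no claim about their approximate equilibria. Theorem \ref{thm:quasi} does not apply directly to the mechanism of \cite{dave}, whose messages are unbounded and include a message from the government.

\subsection{An Example}

The following example illustrates where the square root comes from. Suppose that half of the $M=2^I$ profiles are efficient, that they follow no pattern, and that platform $1$ prefers the other half. Describing the efficient set takes about $M$ bits.

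Instead, let platform $1$ list $q$ distinct profiles, one of which will be drawn. Let platform $2$ list $q$ random inefficient profiles, and fine platform $1$ if the lists overlap. If a constant fraction of the first list is inefficient, the expected overlap is of order $q^2/M$. A constant fine thus becomes effective when $q$ is about $\sqrt M$. The tests of Section III-B let the planner shorten the lists by any factor if she raises the stakes by about the same factor. By Theorem \ref{thm:lower}, no platform mechanism improves this exchange by more than a polynomial in $I$.

\section{Conclusions and Future Work}

For mutually competing platforms with binary filters, we determined up to polynomial factors when a platform mechanism can make all exact mixed equilibria nearly efficient: the product of message length and stakes must reach $2^{I/2}$. The same lower bound rules out compact and Lipschitz platform mechanisms for quasi-concave valuations when $I\geq5$. For binary filters, a strategic government removes the barrier with a bounded budget.

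Three questions remain open. The first is whether the whole trade-off can be attained in approximate equilibria. The second is how the threshold depends on the competition network, where one platform may act as a neutral party for distant ones. The third is whether a strategic government also removes the barrier for continuous filters.

\begin{thebibliography}{99}

\bibitem{dave} A. Dave, I. V. Chremos, and A. A. Malikopoulos, ``Social media and misleading information in a democracy: A mechanism design approach,'' arXiv preprint, 2020.

\bibitem{walker} M. Walker, ``A simple incentive compatible scheme for attaining Lindahl allocations,'' \emph{Econometrica}, vol. 49, 1981.

\bibitem{sharma} S. Sharma and D. Teneketzis, ``Local public good provisioning in networks: A Nash implementation mechanism,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 30, 2012.

\bibitem{glicksberg} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol. 3, 1952.

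\bibitem{calsamiglia} X. Calsamiglia, ``Decentralized resource allocation and increasing returns,'' \emph{J. Econ. Theory}, vol. 14, 1977.

\bibitem{nisan} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Econ. Theory}, vol. 129, 2006.

\bibitem{segal} I. Segal, ``Nash implementation with little communication,'' \emph{Theoretical Economics}, vol. 5, 2010.

\bibitem{roughgarden} T. Roughgarden, ``Barriers to near-optimal equilibria,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2014.

\bibitem{lmm} R. J. Lipton, E. Markakis, and A. Mehta, ``Playing large games using simple strategies,'' in \emph{Proc. ACM Conf. Electronic Commerce}, 2003.

\bibitem{abreu} D. Abreu and H. Matsushima, ``Virtual implementation in iteratively undominated strategies: Complete information,'' \emph{Econometrica}, vol. 60, 1992.

\bibitem{banerjee} S. Banerjee, Y.-C. Chen, and Y. Sun, ``Correlated equilibrium implementation: Navigating toward social optima with learning dynamics,'' arXiv:2506.03528, 2025.

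\bibitem{newman} I. Newman and M. Szegedy, ``Public vs. private coin flips in one round communication games,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1996.

\bibitem{babai} L. Babai and P. G. Kimmel, ``Randomized simultaneous messages: Solution of a problem of Yao in communication complexity,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 1997.

\bibitem{cai} Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou, ``Zero-sum polymatrix games: A generalization of minmax,'' \emph{Math. Oper. Res.}, vol. 41, 2016.

\bibitem{ams} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.

\bibitem{talagrand} M. Talagrand, ``A new look at independence,'' \emph{Ann. Probab.}, vol. 24, 1996.

\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

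\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.

\bibitem{muroga} S. Muroga, \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\end{thebibliography}

\end{document}
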